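# Adaptive Federated Minimax Optimization with Optimal Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent ascent methods for nonconvex minimax problems need the dual learning rate to exceed the primal one by a sufficient ratio. For the adaptive federated algorithm AdaFGDA, the known sufficient ratio is of order $\kappa^2\rho_u/\rho$. Here $\kappa$ is the condition number, $\rho$ is the small stabilizer of the Adam-type matrices, and $\rho_u$ is an assumed upper bound on the dual matrices. We determine the ratio that these matrices actually require for small learning rates, up to absolute constants. In primal dimension $d$, it is $\Theta(\sqrt{\kappa d})$ for nonconvex-strongly-concave problems and $\Theta(\kappa\sqrt d)$ for nonconvex-PL problems. At this ratio, with $\rho$ proportional to $\epsilon$, we obtain $\tilde O(\epsilon^{-3})$ gradient complexity and $\tilde O(\epsilon^{-2})$ communication complexity without bounded gradients. Below it, the algorithm can stay arbitrarily far from stationarity, even with exact gradients. If $\rho$ is fixed while $\epsilon\to0$, the thresholds become $\Theta(\kappa+\sqrt{\kappa d})$ and $\Theta(\kappa^2+\kappa\sqrt d)$. For blockwise matrices, $d$ is replaced by the number of primal blocks.

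## 1 Introduction

Adversarial training, AUC maximization and robust learning over $K$ clients lead to the problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^p}\ f(x,y)=\frac1K\sum_{k=1}^Kf^k(x,y),\qquad f^k(x,y)=\mathbb E f^k(x,y;\xi). \tag{1}$$

The function $f$ may be nonconvex in $x$. In $y$ it is either strongly concave (NC-SC) or satisfies the Polyak-Łojasiewicz condition (NC-PL). We seek a point with $\|\nabla F(x)\|\le\epsilon$, where $F(x)=\max_yf(x,y)$.

Huang, Wang, Li and Chen [1] introduced AdaFGDA for this problem. In their main example, the server keeps a moving average $a$ of squared gradient estimates, and the clients divide their steps by $\sqrt a+\rho$. Let $\gamma$ and $\lambda$ be the primal and dual learning rates, and let $r=\lambda/\gamma$. Theorem 1 of [1] requires

$$r\ge\tfrac{27}{2}\,\kappa^2\rho_u/\rho,$$

where the bound $\rho_u$ on the dual matrices is justified by assuming bounded gradients. A strongly concave function on $\mathbb R^p$ has no global gradient bound. Moreover, with $\rho=10^{-8}$ and gradients of order one, the factor $\rho_u/\rho$ is about $10^8$. This suggests the following question.

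> **How much faster must the maximizing player learn when both players use the Adam-type matrices of AdaFGDA?**

We answer it for matrices with any number $m$ of primal second-moment accumulators. The rule in [1] has $m=d$.

**Table 1.** Order of the learning-rate ratio $r$.

| Method | Reference | Statement | NC-SC | NC-PL |
|---|---|---|---|---|
| Non-adaptive (S)GDA | [2, 3] | sufficient | $\kappa^2$ | $\kappa^2$ |
| Non-adaptive (S)GDA | [4, 5] | necessary | $\kappa$ | $\kappa^2$ |
| Adaptive GDA, $d=1$, $\rho=0$ | [6] | necessary for $\nabla_xf\to0$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| AdaFGDA | [1] | sufficient | $\kappa^2\rho_u/\rho$ | $\kappa^2\rho_u/\rho$ |
| AdaFGDA, $\rho\propto\epsilon$ | Theorems 1, 3 | **both** | $\sqrt{\kappa m}$ | $\kappa\sqrt m$ |
| AdaFGDA, fixed $\rho$ | Theorems 2, 3 | **both** | $\kappa+\sqrt{\kappa m}$ | $\kappa^2+\kappa\sqrt m$ |

Our contributions are as follows.

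1. We prove global convergence at ratios that involve neither $\rho$, nor a gradient bound, nor the dual dimension. The complexities in $\epsilon$ match those of [1]. The main tool is a potential function adapted to the normalization.
2. We prove matching lower bounds, valid on open sets of initial points. In particular, no dimension-free ratio works for the coordinatewise rule.
3. We show that one primal accumulator lowers the required ratio to $\sqrt\kappa$ (NC-SC) or $\kappa$ (NC-PL). These are the square roots of the known lower bounds for non-adaptive methods.

## 2 Related Works

### 2.1 Federated Minimax Algorithms

AdaFGDA combines the STORM estimator [7] with local steps, as STEM [8] does for minimization. FedSGDA-M [9] attains $O(\epsilon^{-3}/K)$ gradients per client and $O(\epsilon^{-2})$ rounds without adaptive matrices. FESS-GDA [10] improves the dependence on $\kappa$ by smoothing. Our subject is the ratio, and we do not improve these exponents of $\epsilon$.

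### 2.2 Time-Scale Separation

For non-adaptive gradient descent ascent (GDA), a ratio of order $\kappa^2$ suffices [2, 3]. Li et al. [4] showed that order $\kappa$ is necessary and locally sufficient under strong concavity. Ha [5] ruled out ratios $o(\kappa^2)$ for stochastic GDA on NC-PL problems. Mourrat [11] showed that two-sided PL conditions do not force the GDA flow to converge.

The closest work on adaptive methods is Lemma 2.1 of Yang, Li and He [6]. On $f=-\frac12(y-\ell x)^2$, Adam-type methods fail to drive $\nabla_xf$ to zero when $r\le\ell$, and GDA fails when $r\le\ell^2$. In that example $F$ is constant. Our NC-SC lower bound tilts it and lifts it to $m$ blocks, and our upper bounds show that the resulting example is extremal.

AdaGDA [12] assumes bounds on the adaptive matrices, as [1] does. NeAda [6], TiAda [13] and the distributed method of [14] avoid tuning the ratio by changing the algorithm. Feng et al. [15] study Adam in games through differential equations.

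## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean, $z=(x,y)$, and powers and quotients of vectors are entrywise. Partition the primal coordinates into $m$ blocks and the dual coordinates into any number of blocks. For a vector $g$, the $i$-th entry of $[g]$ is the norm of the block of $g$ containing coordinate $i$. For singleton blocks, $[g]^2=g^2$.

### 3.2 Some Assumptions

**Assumption 1.** Each $\nabla f^k(\cdot\,;\xi)$ is $L$-Lipschitz in $z$.

**Assumption 2.** We have $F^*=\inf F>-\infty$, and one of the following holds for all $x$.

- NC-SC: $f(x,\cdot)$ is $\mu$-strongly concave.
- NC-PL: $f(x,\cdot)$ attains its maximum and $\|\nabla_yf\|^2\ge2\mu(F-f)$.

We take $\kappa=L/\mu\ge2$ and define

$$\bar\kappa=\kappa\quad\text{(NC-SC)},\qquad\bar\kappa=\kappa^2\quad\text{(NC-PL)}.$$

**Assumption 3.** The stochastic gradients are unbiased with variance at most $\sigma^2$, and $\|\nabla f^k-\nabla f\|\le\delta$.

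We say that the *noise is bounded* if $\|\nabla f^k(z;\xi)-\nabla f^k(z)\|\le\sigma$ almost surely. Strong concavity implies the PL condition, so the next known result covers both cases.

**Lemma 1** ([16, Theorem 2], [17, Lemma A.5]). Under Assumptions 1 and 2, $F$ has a $2\kappa L$-Lipschitz gradient, and $\|\nabla F(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|$.

## 4 AdaFGDA with Blockwise Adaptive Matrices

**Algorithm 1.** The parameters are $\gamma,r>0$, $\rho\in(0,1]$, $\varrho\in[0,1)$, $\beta\in[0,1]$ and positive integers $q,b$. Let $g_0$ be the average of $b$ stochastic gradients at $z_0$ from each client, and let $a_{-1}=0$. Round $n=0,1,\dots$ has three steps.

1. The server computes
$$a_n=\varrho a_{n-1}+(1-\varrho)[g_n]^2,\qquad\operatorname{diag}(A_n,B_n)=\operatorname{diag}(\sqrt{a_n}+\rho).$$
It broadcasts $z_n$, $g_n$ and $P_n=\operatorname{diag}(-A_n^{-1},rB_n^{-1})$.
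2. Client $k$ sets $z_0^k=z_n$ and $g_0^k=g_n$. For $t=0,\dots,q-1$, it draws a fresh sample $\xi$ and computes
$$z_{t+1}^k=z_t^k+\gamma P_ng_t^k,\qquad g_{t+1}^k=\nabla f^k(z_{t+1}^k;\xi)+(1-\beta)\big(g_t^k-\nabla f^k(z_t^k;\xi)\big).$$
3. The server broadcasts $z_{n+1}=\frac1K\sum_kz_q^k$. Each client draws $q$ fresh samples, and the server forms
$$g_{n+1}=\frac1K\sum_k\Big(g_q^k+\frac1q\sum_{j=1}^q\big(\nabla f^k(z_{n+1};\xi_j^k)-\nabla f^k(z_q^k;\xi_j^k)\big)\Big).$$

With singleton blocks, this is AdaFGDA with constant learning rates and two changes at synchronization. The clients restart from the averaged estimator, as the proofs in [1] assume. The estimator is also carried across the averaging step with $q$ samples, because that displacement can be of the order of $q$ local steps. A round costs two exchanges and $4q$ gradients per client.

Write $h=q\gamma$ and $\nu=q\beta$. In the upper bounds we choose $h$ and $\nu\in(0,1]$, and set

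$$q=\Big\lceil\frac1{K\nu}\Big\rceil,\qquad b=\Big\lceil\frac1{K\nu^2}\Big\rceil,\qquad\gamma=\frac hq,\qquad\beta=\frac\nu q. \tag{2}$$

## 5 Convergence Analysis

All proofs are in the Appendix. The positive constants $c,C,C_1$ may depend on $L,\mu,r,\varrho,d,p,\sigma,\delta$, $F(x_0)-F^*$ and $\|\nabla f(z_0)\|$. They do not depend on $K,h,\nu,N$, and they depend on $\rho$ only where stated.

### 5.1 Convergence Properties above the Threshold

**Theorem 1.** Let Assumptions 1–3 hold with bounded noise, and suppose that

$$r\ge8\sqrt{\bar\kappa m}.$$

There is $C_1$ such that the following holds for every sufficiently small constant $c$. Given $\rho\in(0,1]$ and $\alpha\in(0,1)$, use (2) with

$$h=\nu=\frac{c\rho}{\sqrt{\log(2/(\rho\alpha))}},\qquad N=\Big\lceil\frac{C_1}{h\rho}\Big\rceil.$$

Then, with probability at least $1-\alpha$,

$$\frac1N\sum_{n<N}\|\nabla F(x_n)\|\le27\bar\kappa\rho.$$

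**Theorem 2.** Let Assumptions 1–3 hold, fix $\rho$, and allow the constants to depend on it. Suppose that

$$r\ge\max\{16\bar\kappa,\ 8\sqrt{\bar\kappa m}\}.$$

For $h\le c$ and $N\ge1/h$, use (2) with $\nu=N^{-1/2}$. Then, with probability at least $1-Ch$,

$$\frac1N\sum_{n<N}\|\nabla F(x_n)\|\le\frac C{\sqrt{Nh}}.$$

**Remark 1.** Each client computes $b+4qN$ gradients. Theorem 1 with $\rho=\epsilon/(27\bar\kappa)$ therefore gives $\tilde O(\epsilon^{-2})$ rounds and $\tilde O(\epsilon^{-3}/K+\epsilon^{-2})$ gradients per client. Theorem 2 with a small constant $h$ gives the same orders without logarithms.

### 5.2 Non-Convergence below the Threshold

Call an instance with $\sigma=\delta=0$ an *$\epsilon$-trap* if there is a nonempty open set of initial points with the following property. From each of them, for all sufficiently small $h$ and all $q,\beta,b,K$, Algorithm 1 has $\|\nabla F(x_n)\|\ge\epsilon$ for every $n$.

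**Theorem 3.** There are absolute constants $c_0,d_0>0$ with the following property. Fix $L,\mu,\varrho,r$ and the blocks. In the NC-PL case, assume $d,p\ge d_0$.

(a) Suppose $r<\sqrt{(\kappa-1)m}$ (NC-SC) or $r\le c_0\kappa\sqrt m$ (NC-PL). For every $\epsilon>0$, one instance of the class is an $\epsilon$-trap for all $\rho\in(0,1]$.

(b) Suppose $r<\kappa-1$ (NC-SC) or $r\le c_0\kappa^2$ (NC-PL). For every $\rho\in(0,1]$, the class contains an $\epsilon$-trap for some $\epsilon>0$.

**Remark 2.** Part (a) matches Theorem 1, and parts (a) and (b) together match Theorem 2. Since $\epsilon$ is arbitrary in (a), neither a smaller stabilizer nor smaller learning rates can compensate for an insufficient ratio.

**Remark 3.** The dimension enters because normalization lets the primal player move at speed $\sqrt m\,\gamma$, whereas a dual gradient confined to one block gives speed only $\lambda$. Layerwise primal accumulators thus replace the number of parameters by the number of layers.

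## 6 Conclusion

We determined the learning-rate ratio required by the Adam-type matrices of AdaFGDA, up to absolute constants, for NC-SC and NC-PL problems. It is governed by the condition number and the number of primal accumulators. The results concern the worst case with small learning rates, and we have not optimized the constants in the complexities.

## A Appendix

For a primal or dual vector $v$ with blocks $v_I$, define

$$S(v)=\frac v{[v]+\rho},\qquad D(v)=\langle v,S(v)\rangle,\qquad\Psi(v)=\sum_I\int_0^{\|v_I\|}\frac t{t+\rho}\,dt.$$

Then $\nabla\Psi=S$. The map $S$ is $\rho^{-1}$-Lipschitz, and each block of $S(v)$ has norm less than one. At a point $z$, write $(w,v)=\nabla f(z)$ and

$$u(z)=(-S(w),\,rS(v)),\qquad\mathcal D(z)=D(w)+rD(v).$$

For Algorithm 1, put $G_n=\nabla f(z_n)$ and $e_n=g_n-G_n$, and define $\zeta_n$ by

$$z_{n+1}=z_n+h\big(u(z_n)+\zeta_n\big).$$

### A.1 Useful Lemmas

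**Lemma 2.** For every primal or dual vector $v$, with $S,D,\Psi$ evaluated at $v$,

$$\tfrac12D\le\Psi\le D,\qquad\rho\|S\|^2\le D\le(D+2\rho)\|S\|^2,$$

$$\|v\|^2\le(D+2\rho)D,\qquad\|v\|\le(D+2\rho)\|S\|.$$

*Proof.* The first pair holds because $t/(t+\rho)$ is increasing and concave and vanishes at zero. Let $t_I=\|v_I\|$. Then

$$\rho\le t_I+\rho\le\frac{t_I^2}{t_I+\rho}+2\rho\le D+2\rho.$$

Apply this to $D=\sum_I(t_I+\rho)\|S_I\|^2$ and $\|v\|^2=\sum_I(t_I+\rho)^2\|S_I\|^2$. ∎

In particular, $\|v\|\le\Upsilon(D(v))$ for the increasing concave function $\Upsilon(t)=t+\sqrt{2\rho t}$. Lemma 1 and Jensen's inequality give

$$\frac1N\sum_{n<N}\|\nabla F(x_n)\|\le\Upsilon(\bar{\mathcal D})+\kappa\Upsilon(\bar{\mathcal D}/r),\qquad\bar{\mathcal D}=\frac1N\sum_{n<N}\mathcal D(z_n). \tag{3}$$

The next lemma is the main step. Its NC-PL potential has the form used in [3]. Its NC-SC potential is built from a nonquadratic version of the classical squared-gradient energy for saddle dynamics (see [18]). The square of that energy produces the ratio $\sqrt{\kappa m}$.

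**Lemma 3.** Let $r\ge8\sqrt{\bar\kappa m}$. Set $\theta=0$ if $r\ge16\bar\kappa$, and $\theta=\rho r/8$ otherwise. Put

$$\bar\rho=\rho\max\{1,16\bar\kappa/r\},\qquad E=\Psi(w)+r\Psi(v),\qquad W(E)=\frac1{4L}\Big(\bar\rho E+\frac{E^2}{2m}\Big),$$

$$V=f-F^*+W(E)\quad\text{(NC-SC)},\qquad V=2F-f-F^*\quad\text{(NC-PL)}.$$

Then $V\ge0$, and $\nabla f$ is bounded on each sublevel set of $V$. For all $z,\zeta$ and $h>0$, with $u=u(z)$, $\mathcal D=\mathcal D(z)$ and $\Delta=h(u+\zeta)$,

$$V(z+\Delta)\le V(z)-\frac h2\mathcal D+h\theta+C(\mathcal D+\rho)\Big(h\|u\|\|\zeta\|+\frac{\|\Delta\|^2}\rho\Big). \tag{4}$$

*Proof.* Write $\phi=S(w)$ and $\chi=S(v)$, so that $\|\phi\|^2\le m$. We have

$$\bar\rho\|\phi\|^2\le D(w)+2\theta. \tag{5}$$

If $r\ge16\bar\kappa$, this is Lemma 2. Otherwise it follows from $\bar\rho m=16\bar\kappa m\rho/r\le\rho r/4$. Lemma 2 also gives $\|\nabla f\|\le(\mathcal D+2\rho)\|u\|$.

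*NC-SC case.* By Lemma 2 and $\Psi(v)\le E/r$,

$$F-f\le\frac{\|v\|^2}{2\mu}\le\frac{2\kappa}L\Big(\frac{E^2}{r^2}+\frac{\rho E}r\Big)\le\frac1L\Big(\frac{E^2}{32m}+\frac{\bar\rho E}8\Big)\le\frac{W(E)}2.$$

Thus $V\ge W(E)/2$, which proves the first two claims.

The function $f+\frac L2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave, so its saddle operator is monotone. At the points $z$ and $z+hu$, monotonicity reads

$$\big\langle(\phi,r\chi),\nabla f(z+hu)-\nabla f(z)\big\rangle\le h\big(L\|\phi\|^2-\mu r^2\|\chi\|^2\big).$$

The smoothness of $\Psi$ and $f$ now gives

$$E(z+\Delta)-E(z)\le h\big(L\|\phi\|^2-\mu r^2\|\chi\|^2\big)+Lh\|u\|\|\zeta\|+\frac{rL^2}{2\rho}\|\Delta\|^2,$$

$$f(z+\Delta)-f(z)\le h\big(-D(w)+rD(v)\big)+h\|\nabla f\|\|\zeta\|+\frac L2\|\Delta\|^2.$$

Since $S$ is bounded, $|E(z+\Delta)-E(z)|\le C\|\Delta\|$. Also $W$ is quadratic, $E\le\mathcal D$ and $0<W'(E)\le C(\mathcal D+\rho)$. Hence, up to the last term of (4), the change of $V$ is at most $h$ times

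$$-D(w)+rD(v)+LW'(E)\|\phi\|^2-\mu r^2W'(E)\|\chi\|^2. \tag{6}$$

By (5) and Lemma 2,

$$LW'(E)\|\phi\|^2\le\tfrac14\big(D(w)+2\theta+E\big)\le\tfrac12D(w)+\tfrac r4D(v)+\tfrac\theta2,$$

$$\mu r^2W'(E)\|\chi\|^2\ge(4r\rho+16E)\|\chi\|^2\ge2r\big(2\rho+D(v)\big)\|\chi\|^2\ge2rD(v).$$

So (6) is at most $-\mathcal D/2+\theta$.

*NC-PL case.* Here $V=(F-F^*)+(F-f)\ge0$. Smoothness gives $\|v\|^2\le2LV$ and $\|\nabla F\|^2\le4\kappa LV$, and Lemma 1 then bounds $w$. The function $V$ is smooth with $\|\nabla V\|\le C\|\nabla f\|$, so it remains to bound

$$\langle\nabla V,u\rangle=-\mathcal D-2\langle\nabla F-w,\phi\rangle.$$

By Lemma 1, Young's inequality and (5),

$$\begin{aligned}
2|\langle\nabla F-w,\phi\rangle|&\le2\kappa\sqrt m\,D(v)+2\kappa\sqrt{2\rho D(v)}\,\|\phi\|\\
&\le\frac r2D(v)+\frac{8\kappa^2\rho}r\|\phi\|^2\le\frac{\mathcal D}2+\theta.\qquad∎
\end{aligned}$$

The next two lemmas hold for any $r>0$. In both we assume $\nu\le1$ and $h\le\min\{1,\rho/(4L(1+r))\}$, so that $Lh\|P_n\|\le1/4$.

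**Lemma 4.** Let $|\cdot|_n$ be the $L^2$ norm conditional on the start of round $n$. With bounded noise, it may instead be the conditional $L^\infty$ norm. Put

$$M_n=\max_{k,\,t\le q}|g_t^k-g_n|_n,\qquad J_n=\|P_ng_n\|+\|P_n\|M_n.$$

Then $|z_{t+1}^k-z_t^k|_n\le\gamma J_n$, and

$$M_n\le2\nu(\sigma+\delta+\|e_n\|)+4Lh\|P_ng_n\|. \tag{7}$$

Moreover, $e_{n+1}-(1-\beta)^qe_n$ is a sum of $2Kq$ martingale differences, each of $|\cdot|_n$-norm at most $(\nu\sigma+4LhJ_n)/(Kq)$.

*Proof.* The step bound is immediate. Write the estimator update as

$$g_{t+1}^k=(1-\beta)g_t^k+\beta\nabla f^k(z_t^k;\xi)+\big(\nabla f^k(z_{t+1}^k;\xi)-\nabla f^k(z_t^k;\xi)\big). \tag{8}$$

We have $|\nabla f^k(z_t^k;\xi)-g_n|_n\le LhJ_n+\sigma+\delta+\|e_n\|$. Subtracting $g_n$ in (8) and iterating gives

$$M_n\le\nu(\sigma+\delta+\|e_n\|)+2LhJ_n.$$

Since $2Lh\|P_n\|\le1/2$, this implies (7).

The averaged error $\frac1K\sum_k(g_t^k-\nabla f^k(z_t^k))$ starts at $e_n$. By (8), each local step multiplies it by $1-\beta$ and adds $K$ centered terms of norm at most $(\beta\sigma+2L\gamma J_n)/K$. Step 3 turns it into $e_{n+1}$ by adding $Kq$ centered terms of norm at most $4LhJ_n/(Kq)$. Each term uses a fresh sample. ∎

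**Lemma 5.** Let $\tilde g_n=\frac1{Kq}\sum_k\sum_{t<q}g_t^k$ and

$$\Gamma_n^2=\varrho^{n+1}\|G_n\|^2+(1-\varrho)\sum_{j\le n}\varrho^{n-j}\|g_j-G_n\|^2.$$

Then

$$\|\zeta_n\|\le\frac{1+r}\rho\big(\|\tilde g_n-G_n\|+\Gamma_n\big). \tag{9}$$

Suppose also that the noise is bounded, $\nu\le h$, and $\|e_j\|\le\eta\le1$ for all $j\le n$. Then $J_j\le C$ for $j\le n$ in the $L^\infty$ version of Lemma 4, and

$$\|\zeta_n\|\le C(h+\eta+\varrho^{n/2})/\rho. \tag{10}$$

*Proof.* We have $\zeta_n=P_n\tilde g_n-u(z_n)$. Drop the index $n$, and let $a_I$ be the value of $a_n$ on block $I$. Then

$$\Big\|\frac{\tilde g_I}{\sqrt{a_I}+\rho}-\frac{G_I}{\|G_I\|+\rho}\Big\|\le\frac{\|\tilde g_I-G_I\|+\big|\sqrt{a_I}-\|G_I\|\big|}\rho.$$

The number $\sqrt{a_I}$ is the weighted $\ell_2$ norm of the sequence $(0,g_{0,I},\dots,g_{n,I})$, with the probability weights appearing in $\Gamma_n^2$. Comparing this sequence with the constant sequence $G_I$ gives $\sum_I(\sqrt{a_I}-\|G_I\|)^2\le\Gamma_n^2$. This proves (9).

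Since $a_j\ge(1-\varrho)[g_j]^2$, we always have $\|P_jg_j\|\le C$. Under the extra hypotheses, (7) gives $M_j\le Ch$ and hence $J_j\le C$. Therefore

$$\|\tilde g_n-G_n\|\le Ch+\eta,\qquad\|g_j-G_n\|\le\eta+C(n-j)h,\qquad\|G_n\|\le\|G_0\|+Cnh.$$

Substituting these bounds in (9) gives (10). ∎

### A.2 Proof of Theorem 1

We use the following inequality [19, Theorem 3.5]. If $X_i$ are martingale differences in a Euclidean space with $\|X_i\|\le c_i$, then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).$$

Unroll the recursion for $e_n$ in Lemma 4. From the first round $j$ with $\|e_j\|>1$ onward, replace the differences by zero. By Lemma 5, every remaining difference within a round has norm at most $Ch/(Kq)$. Including the initial batch and using (2), the modified sum has

$$\sum_ic_i^2\le\frac{\sigma^2}{Kb}+\frac{Ch^2}{Kq}\sum_{j\ge0}e^{-2\nu j}\le Ch^2.$$

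With probability at least $1-\alpha$, all modified sums with $n<N$ therefore have norm at most $\eta=Ch\sqrt{\log(2N/\alpha)}$. Since

$$\log(2N/\alpha)\le C\log(2/(\rho\alpha))+\log(1/c),$$

the quantity $(h+\eta)/\rho$ tends to zero with $c$, uniformly in $\rho$ and $\alpha$. For small $c$ we have $\eta\le1$. On this event no replacement occurs, and $\|e_n\|\le\eta$ for all $n<N$.

Let $n_1$ be the first index with $\varrho^{n_1/2}\le h$. Then $n_1h\le C$, so $n_1<N$ for large $C_1$. For $n\le n_1$ we have $\|z_n-z_0\|\le C$, and hence $V(z_n),\mathcal D(z_n)\le C$.

For $n_1\le n<N$, use $\|u\|\le C$, $\|\Delta\|\le Ch$ and (10). For small $c$, the last term of (4) is at most

$$Ch(\mathcal D+\rho)\frac{h+\eta}\rho\le\frac h4(\mathcal D+\rho).$$

Summing (4) and using $V\ge0$, we obtain

$$\bar{\mathcal D}\le\frac C{Nh}+4\theta+\rho\le4\theta+2\rho$$

for large $C_1$. The constant $C$ here does not depend on $c$ or $C_1$.

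Let $r'=\min\{r,16\bar\kappa\}\ge8$. Then $\theta\le\rho r'/8$, so $\bar{\mathcal D}\le\rho r'$. The right side of (3) is at most

$$\rho\big(r'+\sqrt{2r'}\big)+(1+\sqrt2)\kappa\rho\le24\bar\kappa\rho+3\bar\kappa\rho.\qquad∎$$

### A.3 Proof of Theorem 2

Now $\theta=0$, and constants may depend on $\rho$. Let $\tau$ be the smaller of $N$ and the first index with $V(z_n)>V(z_0)+1$. For $n<\tau$, Lemmas 2 and 3 give $\mathcal D(z_n)\le C$ and $\|G_n\|^2+\|u(z_n)\|^2\le C\mathcal D(z_n)$. For small $h$, Young's inequality turns (4) into

$$V(z_{n+1})\le V(z_n)-\frac h4\mathcal D(z_n)+Ch\|\zeta_n\|^2\qquad(n<\tau). \tag{11}$$

Put $R_n^2=\|G_n\|^2+\|e_n\|^2+\nu^2$. The $L^2$ version of Lemma 4 gives $M_n\le C(\nu+\|e_n\|+h\|G_n\|)$ and $J_n\le CR_n$. Write $\mathbb E_n$ for conditional expectation at the start of round $n$. By orthogonality of martingale differences, $1/(Kq)\le\nu$ and $e^{-2\nu}\le1-\nu/2$,

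$$\mathbb E_n\|e_{n+1}\|^2\le(1-\nu/2)\|e_n\|^2+C\nu(\nu^2+h^2R_n^2). \tag{12}$$

Let $\mathsf D,\mathsf E,\mathsf Z$ be the expected sums over $n<\tau$ of $\mathcal D(z_n)$, $\|e_n\|^2$ and $\|\zeta_n\|^2$, respectively. They are finite. Multiply (12) by the indicator of $\{n<\tau\}$, take expectations and sum. Since $\mathbb E\|e_0\|^2\le\sigma^2\nu^2$ and $N\nu^2=1$, we get $\mathsf E\le C(1+h^2\mathsf D+h^2\mathsf E)$. Thus, for small $h$,

$$\mathsf E\le C(1+h^2\mathsf D).$$

Next,

$$\|g_j-G_n\|^2\le2\|e_j\|^2+2L^2(n-j)\sum_{l=j}^{n-1}\|z_{l+1}-z_l\|^2.$$

Because $\sum_ii^2\varrho^i<\infty$, it follows that

$$\sum_{n<\tau}\Gamma_n^2\le C+C\sum_{n<\tau}\big(\|e_n\|^2+\|z_{n+1}-z_n\|^2\big).$$

Also $|z_{n+1}-z_n|_n\le hJ_n$ and $|\tilde g_n-G_n|_n\le M_n+\|e_n\|$. Hence (9) gives $\mathsf Z\le C(1+h^2\mathsf D)$. Summing (11) gives $h\mathsf D/4\le V(z_0)+Ch\mathsf Z$. For small $h$, these two inequalities imply $h\mathsf D\le C$ and $\mathsf Z\le C$.

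By Markov's inequality, the error terms of (11) sum to at most one with probability at least $1-Ch$. On that event,

$$V(z_\tau)+\frac h4\sum_{n<\tau}\mathcal D(z_n)\le V(z_0)+1.$$

This forces $\tau=N$ and $\bar{\mathcal D}\le C/(Nh)$. Now apply (3). ∎

### A.4 Lemmas for the Lower Bounds

When $\sigma=\delta=0$, all estimators are exact and the iterates do not depend on $\beta$. We may therefore apply Lemma 5 with $\nu=\eta=0$. From here on, $c$ and $C$ may depend on the instance and on $\rho$.

**Lemma 6.** Let $\sigma=\delta=0$. Suppose $Q$ has bounded first and second derivatives within a fixed distance of $\{Q\le1\}$. Suppose also that $\langle\nabla Q,u\rangle\le-c<0$ wherever $\frac12\le Q\le1$. If $Q(z_0)<\frac12$ and $h$ is small enough, then all iterates, including the local ones, satisfy $Q\le1$.

*Proof.* By Lemma 5, $Q$ changes by at most $Ch$ within a round that starts in $\{Q\le1\}$. By (10) and Taylor's formula, there is $n_1$, independent of small $h$, such that every round $n\ge n_1$ starting in $\{\frac12\le Q\le1\}$ decreases $Q$. By induction, $Q\le\frac12+C(n_1+2)h\le1$ at all times. ∎

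The NC-PL instance twists the dual plane to create a stable cycle. Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth function $\vartheta$ with compact support in $(\frac12,2)$, such that $\vartheta'(1)=1$ and $\vartheta''(1)=-2$. Define

$$f_0(X,Y)=\langle X,Ye^{i\vartheta(|Y|)}\rangle-\tfrac12|Y|^2.$$

**Lemma 7.** For $\iota\in\{0,1\}$, consider the field

$$\dot X=-|\nabla_Xf_0|^{\iota-1}\nabla_Xf_0,\qquad\dot Y=|\nabla_Yf_0|^{\iota-1}\nabla_Yf_0. \tag{13}$$

There are a smooth function $Q$ on $\{Y\ne0\}$ with minimum zero and an absolute constant $\eta_0>0$ such that:

- The set $\mathcal T=\{Q\le1\}$ is compact. On it, $\frac12\le|X|\le\frac32$ and $|\nabla_Xf_0|,|\nabla_Yf_0|\ge\frac12$.
- Along any field within $\eta_0$ of (13), the derivative of $Q$ is uniformly negative on $\{\frac12\le Q\le1\}$.

*Proof.* Write $Ye^{i\vartheta(|Y|)}=se^{i\psi}$ and $X=(X_1+iX_2)e^{i\psi}$. Then $\nabla_Xf_0=se^{i\psi}$. The tangential component of $\nabla_Yf_0$ is $X_2$, and its radial component is

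$$\Pi=X_1+s\vartheta'(s)X_2-s.$$

With $\varsigma=(\Pi^2+X_2^2)^{(\iota-1)/2}$, system (13) becomes

$$\dot s=\varsigma\Pi,\qquad\dot X_1=-s^\iota+\dot\psi X_2,\qquad\dot X_2=-\dot\psi X_1,\qquad\dot\psi=\frac{\varsigma\,(X_2+s\vartheta'(s)\Pi)}s.$$

The first three equations form a closed system with equilibrium $(s,X_1,X_2)=(1,0,1)$. Its Jacobian there is

$$\begin{pmatrix}-2&1&1\\-3-\iota&1&2+\iota\\0&-1&0\end{pmatrix},$$

with characteristic polynomial $t^3+t^2+(3+2\iota)t+(1+\iota)$. Since $3+2\iota>1+\iota>0$, all roots have negative real part by the Routh–Hurwitz criterion.

Lyapunov's theorem gives a positive definite quadratic form $Q$ in $(s-1,X_1,X_2-1)$ whose derivative is negative in a punctured neighborhood of the equilibrium. Multiply $Q$ by a large constant so that $\mathcal T$ is small enough. Compactness then gives $\eta_0$. ∎

### A.5 Proof of Theorem 3

**NC-SC case.** Let $\ell=\sqrt{\kappa-1}$. Choose a unit vector $\hat x$ whose blocks all have norm $m^{-1/2}$, and put $s=\langle\hat x,x\rangle$. Let $H$ be the Huber function with $H(0)=0$ and $H'(s)=\max\{-\epsilon,\min\{\epsilon,\mu s\}\}$. Define

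$$f(x,y)=H(s)-\frac\mu2(\ell s-y_1)^2-\frac\mu2\sum_{j\ge2}y_j^2.$$

This function is $\mu$-strongly concave in $y$, and $F=H(s)\ge0$. Its Hessian, where defined, lies between $-\mu(\ell^2+1)I=-LI$ and $\mu I$. So $f$ is $L$-smooth.

We have $v_1=\mu(\ell s-y_1)$ and $w=-(\ell v_1-H'(s))\hat x$. Where $\ell v_1>\epsilon$, the derivative of $v_1$ along $u$ is at least $\mu\Theta(v_1)$, with

$$\Theta(t)=\frac{\ell\sqrt m\,(\ell t-\epsilon)}{\ell t-\epsilon+\rho\sqrt m}-\frac{rt}{t+\rho}.$$

In both parts we can find $t_0>\epsilon/\ell$ with $\Theta>0$ on $[t_0,2t_0]$.

- In (a), $\Theta(t)\to\ell\sqrt m-r>0$ as $t\to\infty$, uniformly in $\rho\le1$. Take $t_0$ large.
- In (b), for $\epsilon=0$ we have $\Theta(t)=(\ell^2-r)t/\rho+O(t^2)$. Take $t_0$ small, and then take $\epsilon>0$ small.

Start in the open set $\{v_1>2t_0,\ s>\epsilon/\mu\}$. Lemma 6 with $Q=\frac32-v_1/(2t_0)$ shows that $v_1\ge t_0$ at all times. So $w$ is always a negative multiple of $\hat x$, and every local step increases $s$. Hence $\|\nabla F(x_n)\|=\epsilon$ for all $n$.

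**NC-PL case.** The preceding instance is also NC-PL. We may therefore assume $r\ge\sqrt m$ in (a) and $r\ge1$ in (b).

*The instance.* Fix a smooth compactly supported function $\varphi:\mathbb C\to[0,1]$ equal to one on $|Z|\le2$. Set

$$T_Z(Y)=Ye^{i\varphi(Z)\vartheta(|Y|)}.$$

Each $T_Z$ is a diffeomorphism that preserves $|Y|$. Its inverse is obtained by reversing the sign of the angle. For $\ell\ge1$, define

$$f_\ell(Z,Y)=\ell\langle Z,T_Z(Y)\rangle-\tfrac12|Y|^2=\tfrac12|\ell Z|^2-\tfrac12|\ell Z-T_Z(Y)|^2.$$

The map $(Z,Y)\mapsto T_Z(Y)-Y$ is smooth with compact support. Hence there is an absolute constant $\Lambda$ such that every $T_Z^{-1}$ is $\Lambda$-Lipschitz and $\|\nabla^2f_\ell\|\le\Lambda\ell$. In particular,

$$|\nabla_Yf_\ell|\ge\Lambda^{-1}|\ell Z-T_Z(Y)|.$$

Thus $f_\ell$ is $\Lambda^{-2}$-PL in $Y$, with maximum $\frac12|\ell Z|^2$.

Take linear isometries $U_x:\mathbb R^2\to\mathbb R^d$ and $U_y:\mathbb R^2\to\mathbb R^p$, and a scale $\Sigma>0$. With $\mu'=\Lambda^2\mu$, define

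$$f(x,y)=\mu'\Sigma^2f_\ell(Z,Y),\qquad Z=U_x^\top x/\Sigma,\qquad Y=U_y^\top y/\Sigma.$$

This function is $\mu$-PL in $y$ and has $F\ge0$. It is $L$-smooth provided $\ell\le\kappa/\Lambda^3$.

Put $X=\ell Z$. Near $\mathcal T$ we have $\varphi(Z)=1$. On $\mathcal T$, therefore, $\|\nabla F\|=\mu'\Sigma\ell|X|\ge\mu'\Sigma/2$, and the field $u$ induces

$$\dot X=-\frac\ell\Sigma U_x^\top S(\mu'\Sigma\ell\,U_x\nabla_Xf_0),\qquad\dot Y=\frac r\Sigma U_y^\top S(\mu'\Sigma\,U_y\nabla_Yf_0). \tag{14}$$

By Lemmas 6 and 7, the instance is a $(\mu'\Sigma/2)$-trap whenever a positive constant multiple of (14) is within $\eta_0$ of (13) on $\mathcal T$.

*Part (b).* Take any isometries and $\ell=\sqrt r$. This is admissible if $c_0\le\Lambda^{-6}$. As $\Sigma\to0$, the field (14) multiplied by $\rho/(\mu'r)$ converges uniformly on $\mathcal T$ to (13) with $\iota=1$. A small $\Sigma$ proves (b).

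*Part (a).* We choose isometries $U$ and gains $\tau$ such that

$$\Big|\frac1\tau U^\top S(U\omega)-\frac\omega{|\omega|}\Big|\le\frac{\eta_0}2\quad\text{whenever }|\omega|/\rho\text{ is large enough}. \tag{15}$$

If the space has fewer than $d_0$ blocks, some block has at least two coordinates. Embed the plane in that block. Then (15) holds with $\tau=1$.

Otherwise choose one coordinate in each of $n$ blocks, where $n=m$ for the primal space and $n=d_0$ for the dual space. Let the corresponding rows of $U$ be $\sqrt{2/n}\,e^{i\pi j/n}$, $0\le j<n$, and let all other rows be zero. Then $U^\top U=I$. The vector $U^\top S(U\omega)/\sqrt{2n}$ is the average over $\psi=\pi j/n$ of

$$e^{i\psi}\,\frac{\langle e^{i\psi},\omega\rangle}{|\langle e^{i\psi},\omega\rangle|+\rho\sqrt{n/2}}.$$

This function has total variation at most $8$ on $[0,\pi]$, so the average is within $8/n$ of its mean over that interval. The mean tends to $\frac2\pi\omega/|\omega|$ as $|\omega|/\rho\to\infty$, uniformly in the direction of $\omega$. Thus (15) holds with $\tau=2\sqrt{2n}/\pi$ when $d_0$ is a sufficiently large absolute integer.

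In all cases, the gains satisfy $\sqrt{m/d_0}\le\tau_x\le\sqrt m$ and $1\le\tau_y\le\sqrt{d_0}$. Set $\ell=r\tau_y/\tau_x$. Then

$$1\le\frac r{\sqrt m}\le\ell\le\frac{rd_0}{\sqrt m}\le c_0d_0\kappa,$$

so $\ell$ is admissible if $c_0\le1/(d_0\Lambda^3)$.

For all large $\Sigma$ and all $\rho\le1$, the field (14) multiplied by $\Sigma/(r\tau_y)$ is within $\eta_0$ of (13) with $\iota=0$ on $\mathcal T$. Choosing $\Sigma$ so that also $\mu'\Sigma/2\ge\epsilon$ proves (a). ∎
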